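\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\cW}{\mathcal W}
\newcommand{\cF}{\mathcal F}
\newcommand{\cI}{\mathcal I}
\newcommand{\cN}{\mathcal N}
\newcommand{\fro}{\mathrm F}
\newcommand{\deff}{d_{\mathrm{eff}}}
\newcommand{\ul}{\underline\lambda}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{Dimension-Free Global Convergence of Actor-Critic for the Linear Quadratic Regulator with Ergodic Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}
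\maketitle

\begin{abstract}
Natural actor-critic is known to solve the linear quadratic regulator with ergodic cost, and its sample complexity has been lowered from $O(\epsilon^{-5})$ to $\tilde O(\epsilon^{-1})$. These guarantees need noise that excites every direction of the state space, and they deteriorate polynomially with the state dimension. We remove both restrictions. For any noise covariance and any stable initial policy, we prove that a spectrally truncated natural actor-critic algorithm keeps every policy stable and converges to the optimal cost at a linear rate. It uses $\tilde O(\deff/\epsilon)$ transitions of one trajectory, where $\deff$ counts the directions in which the variance of the state is at least of order $\epsilon$. This is $\tilde O(\epsilon^{-2})$ however large the dimension is. For every spectrum, we give a lower bound that matches up to one logarithm and a constant rescaling of $\epsilon$.
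\end{abstract}

\section{Introduction}

Actor-critic \citep{konda2000actor} improves a policy (the actor) along a direction supplied by a learned action-value function (the critic). When the state space is large, the critic can only be accurate on the states that the agent visits. Its errors elsewhere pass into the policy, change the next target of the critic, and may be amplified until the system becomes unstable. The linear quadratic regulator (LQR) is the basic model in which this interaction can be studied. For LQR with ergodic cost, \citet{yang2019} proved that natural actor-critic reaches an $\epsilon$-optimal policy after $O(\log(1/\epsilon))$ policy updates, each using $O(\epsilon^{-5})$ transitions. Their analysis fixes the state dimension $d$ and assumes that the noise covariance $\Psi$ is positive definite. The critic then learns every entry of its parameter, so there are no unvisited directions. The price is a polynomial dependence on $d$ and on $1/\sigma_{\min}(\Psi)$.

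In this paper, we prove global convergence with no dependence on either quantity. Let $\deff(\lambda)$ be the number of eigenvalues of the stationary state covariance under the initial policy that are at least $\lambda$. We restrict the natural gradient step to the leading principal components of the state, and show that $O(\log(1/\epsilon))$ policy updates and
\[
O\Bigl(\frac{1+\deff(c\epsilon)}{\epsilon}\cdot\log\frac1\epsilon\cdot\log^4\frac1\delta\Bigr)
\]
transitions suffice with probability $1-\delta$. The hidden constants and $1/c$ are polynomial in the initial cost and in a few norms listed in Assumption~\ref{as:main}. The algorithm is model-free, is never reset, and is not told the spectrum. Every policy it produces stabilizes the whole system, including the directions that the data never explore. We also show that any algorithm needs $\Omega(\deff(16\epsilon)/\epsilon)$ transitions. In particular, the minimax sample complexity in dimension $d$ at bounded initial cost is $\tilde\Theta(\min\{d/\epsilon,1/\epsilon^2\})$.

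The main difficulty is that the cost does not control the size of the gain in directions of low variance, whereas the bias of the critic grows with that size. We resolve it by writing the natural gradient as a linear operator applied to the gain, plus a bounded offset. The operator is strongly monotone in \emph{every} Lyapunov norm of the initial closed loop. Using two such norms at once, we prove that the gains stay bounded without any norm constraint or penalty.

Our results relate to two bodies of work.
\vskip4pt
\noindent (i) Following \citet{fazel2018} and \citet{yang2019}, the dependence on $\epsilon$ in model-free LQR has been improved many times. \citet{krauth2019} analyze approximate policy iteration. For actor-critic, \citet{chen2024}, \citet{zeng2024} and \citet{zhou2023} obtain rates of order $\epsilon^{-2}$, $\epsilon^{-3/2}$ and $\epsilon^{-1}\log^2(1/\epsilon)$, assuming that the iterates remain stable. The strongest published actor-critic guarantee we know in the setting of \citet{yang2019} is that of \citet{ju2025}, who use $O(\epsilon^{-1}\log^7(1/(\epsilon\delta)))$ transitions of one trajectory and make no such assumption. Rates of $\tilde O(1/\epsilon)$ for policy gradient are given by \citet{moghaddam2025} and \citet{li2026}. These analyses require the covariance that drives the state to be positive definite. Their bounds grow with the inverse of its smallest eigenvalue, which is at least of order $d$ when the cost is bounded. Our theorem keeps the rate $\tilde O(1/\epsilon)$ for fixed $d$, and it remains informative when $d$ exceeds the sample size or $\Psi$ is singular.
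\vskip4pt
\noindent (ii) The closest work on dimension-free control is by \citet{perdomo2021}, who bound the regret of model-based certainty equivalence in Hilbert spaces. From them we take the idea of measuring errors in the norm given by the state covariance, and the fact that input noise makes the covariances of different policies comparable. Their perturbation bound starts from a model that is accurate in operator norm, which they obtain under an additional alignment condition. In our setting such a model need not be learnable, and we assume only a stable gain. The form of our rate is familiar from nonparametric regression \citep{caponnetto2007}. Our comparison of a projected iteration with an unprojected one follows the pattern of \citet{cea1964} and \citet{tsitsiklis1997}.

\vspace{5pt}
\noindent{\bf Notation.} We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_\fro$ for the Frobenius norm, and $\rho(\cdot)$ for the spectral radius. For $\Omega\succeq0$, let $\langle Z,Z'\rangle_\Omega=\tr(Z\Omega Z'^\top)$ and $\|Z\|_\Omega^2=\langle Z,Z\rangle_\Omega$. Note that $\|YZ\|_\Omega\le\|Y\|\|Z\|_\Omega$. For a random vector $\zeta$, let $\|\zeta\|_{L^q}=(\EE\|\zeta\|^q)^{1/q}$; for random matrices we use the Frobenius norm inside the expectation.

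\section{Background}

We recall the form of actor-critic that we use, and then the control problem.

\subsection{Actor-Critic Algorithm}

An agent in state $x_t$ draws an action $u_t$ from a parametrized policy, pays $c_t=c(x_t,u_t)$, and moves to $x_{t+1}$. Its objective $J$ is the long-run average of $\EE c_t$. The gradient of $J$ is the stationary correlation between the score of the policy and the action-value function $\sum_{s\ge0}\EE[c_{t+s}-J\mid x_t,u_t]$. Hence the critic only has to learn the projection of this function onto the span of the scores \citep{sutton2000,konda2000actor}. The coefficients of the projection form the natural gradient \citep{kakade2001}. Natural actor-critic \citep{peters2008} alternates between estimating these coefficients and moving the policy parameter against them.

\subsection{Linear Quadratic Regulator}

The state $x_t\in\RR^d$ and the action $u_t\in\RR^k$ obey
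\[
x_{t+1}=Ax_t+Bu_t+w_t,\qquad c(x,u)=x^\top Qx+u^\top Ru,
\]
where $Q,R\succ0$ and the $w_t\sim N(0,\Psi)$ are independent. We only require $\Psi\succeq0$. The agent observes states and costs, and knows none of these five matrices. For a fixed $\sigma>0$, the policy $\pi_K$ plays $u_t=-Kx_t+\sigma\eta_t$ with independent $\eta_t\sim N(0,I_k)$.

Let $F_K=A-BK$ and $\Psi_\sigma=\Psi+\sigma^2BB^\top$. The gain $K$ is \emph{stable} if $\rho(F_K)<1$. In that case, define
\[
\Sigma_K=\sum_{t\ge0}F_K^t\Psi_\sigma(F_K^t)^\top,\qquad
P_K=\sum_{t\ge0}(F_K^t)^\top(Q+K^\top RK)F_K^t,\qquad H_K=R+B^\top P_KB.
\]
The stationary law of the state is $N(0,\Sigma_K)$, and the ergodic cost is
\begin{equation}\label{eq:cost}
J(K)=\tr[(Q+K^\top RK)\Sigma_K]+\sigma^2\tr R=\tr(P_K\Psi)+\sigma^2\tr H_K.
\end{equation}
If a stable gain exists, the Riccati equation yields a stable gain $K^*$ with $P_{K^*}\preceq P_K$ for every stable $K$ \citep{anderson2007}. We write $\Gap(K)=J(K)-J(K^*)$.

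The agent is given a stable gain $K_0$. We abbreviate $F_0=F_{K_0}$ and $\Sigma=\Sigma_{K_0}$. Thus $\deff(\lambda)$ is the number of eigenvalues of $\Sigma$ that are at least $\lambda$, and
\begin{equation}\label{eq:deff}
\deff(\lambda)\le\min\{d,\tr(\Sigma)/\lambda\}.
\end{equation}

\section{Actor-Critic Algorithm for LQR}

In \S\ref{sec:pg} we derive the representation of the natural gradient on which our analysis rests. The algorithm follows in \S\ref{sec:ac}.

\subsection{Natural Policy Gradient for Ergodic LQR}\label{sec:pg}

For stable $K$ we have $\nabla J(K)=2E_K\Sigma_K$, where $E_K=RK-B^\top P_KF_K$, and the natural gradient step is $K\mapsto K-\gamma E_K$ \citep{fazel2018,yang2019}. Define
\[
C_K=\begin{pmatrix}Q^{1/2}\\-R^{1/2}K\end{pmatrix},\qquad
G_0=\begin{pmatrix}0\\R^{1/2}\end{pmatrix},\qquad G_t=C_KF_K^{t-1}B\quad(t\ge1).
\]
Under $\pi_K$ we have $c_t=\|C_Kx_t+\sigma G_0\eta_t\|^2$. The sequence $(G_t)$, which depends on $K$, is the response of this vector to an impulse in the action.

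\begin{proposition}\label{prop:pg}
For stable $K$ and $Z\in\RR^{k\times d}$, let
\[
\cW_K(Z)=\sum_{t\ge0}\sum_{s=0}^tG_t^\top G_{t-s}ZF_0^s,\qquad M_K=\sum_{t\ge0}G_t^\top C_{K_0}F_0^t.
\]
Then $\sum_tG_t^\top G_t=H_K$ and
\begin{equation}\label{eq:affine}
E_K=-\sum_{t\ge0}G_t^\top C_KF_K^t=\cW_K(K-K_0)-M_K.
\end{equation}
For every $\Omega\succeq0$ with $F_0\Omega F_0^\top\preceq\Omega$ and every $Z$,
\begin{equation}\label{eq:monotone}
\langle Z,\cW_K(Z)\rangle_\Omega\ge\tfrac12\langle Z,H_KZ\rangle_\Omega,\qquad
\|\cW_K(Z)\|_\Omega\le\Bigl(\sum_{t\ge0}\|G_t\|\Bigr)^2\|Z\|_\Omega.
\end{equation}
\end{proposition}
\begin{proof}
The proof is in \S\ref{app:pg}.
\end{proof}

We will apply \eqref{eq:monotone} with two weights. The first is $X_0=\sum_{t\ge0}F_0^t(F_0^t)^\top$, whose norm is equivalent to the Frobenius norm. The second is a small perturbation of $\Sigma$, whose norm measures prediction error and can be estimated from data.

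\subsection{Natural Actor-Critic Algorithm}\label{sec:ac}

Algorithm~\ref{algo:ac} first computes an estimate $\hat\Sigma$ of $\Sigma$. Let $\Pi_\lambda$ be the orthogonal projector onto the eigenvectors of $\hat\Sigma$ with eigenvalue at least $\lambda$. The actor takes the natural gradient step of \citet{yang2019}, multiplied by $\Pi_{\lambda_i}$. The level $\lambda_i$ decreases geometrically, so further directions are admitted as the policy improves. The critic works at the lower level $\lambda_i/b$, which makes its bias small at the resolution of the actor.

\begin{algorithm}[ht]
\caption{Spectrally Truncated Natural Actor-Critic}\label{algo:ac}
\begin{algorithmic}
\STATE \textbf{Input:} Stable gain $K_0$, positive parameters $\gamma,\kappa,\lambda_0,b,\delta$, and integers $n,\ell,N$.
\STATE \textbf{Initialization:} Follow $\pi_{K_0}$ for $n\ell$ steps and set $\hat\Sigma=n^{-1}\sum_{j=1}^nx_{j\ell}x_{j\ell}^\top$.
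\FOR{$i=0,\dots,N-1$}
\STATE Set $\lambda_i=\lambda_0(1-\kappa)^i$ and $\delta_i=2^{i-N-1}\delta$.
\STATE \textbf{Critic step.} Obtain $\hat E_i$ from Algorithm~\ref{algo:critic} with gain $K_i$, level $\lambda_i/b$ and confidence $\delta_i$.
\STATE \textbf{Actor step.} Set $K_{i+1}=K_i-\gamma\hat E_i\Pi_{\lambda_i}$.
\ENDFOR
\STATE \textbf{Output:} The policy $\pi_{K_N}$.
\end{algorithmic}
\end{algorithm}

The score of $\pi_K$ is $-\sigma^{-1}\eta_tx_t^\top$, and the component of the action-value function along it is $-2\sigma\eta_t^\top E_Kx_t$. Algorithm~\ref{algo:critic} estimates this component by principal component regression on multi-step returns. It replaces the gradient temporal-difference critic of \citet{yang2019}, which learns the full quadratic form in $(x,u)$.

\begin{algorithm}[ht]
\caption{Multi-Step Least-Squares Critic}\label{algo:critic}
\begin{algorithmic}
\STATE \textbf{Input:} Gain $K$, level $\lambda$, confidence $\delta$, and the parameter $b$.
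\STATE Set $m=\rank\Pi_\lambda$, $L=\lceil b\log(1/\lambda)\rceil$ and $T=\lceil b(m+1)L\lambda^{-1}\log^4(e/\delta)\rceil$.
\STATE Relabel the current time as $0$ and follow $\pi_K$ for $2T+L$ steps. Let $\cI=\{T,\dots,2T-1\}$.
\STATE Compute $\hat J=T^{-1}\sum_{t\in\cI}c_t$ and the returns $\hat g_t=\sum_{s=0}^{L-1}(c_{t+s}-\hat J)$ for $t\in\cI$.
\STATE \textbf{Output:} A minimizer $\hat E$ of $\sum_{t\in\cI}\|Zx_t+\hat g_t\eta_t/(2\sigma)\|^2$ over $\{Z\in\RR^{k\times d}:Z=Z\Pi_\lambda\}$.
\end{algorithmic}
\end{algorithm}

\section{Theoretical Results}

We first state the guarantee for the critic, then the main theorem, and finally the lower bound. All constants are expressed through one number.

\begin{assumption}\label{as:main}
The gain $K_0$ is stable, and the agent knows a number $\Gamma\ge2$ such that
\[
\max\bigl\{J(K_0),\ \|P_{K_0}\|,\ \|Q^{-1}\|,\ \|R^{-1}\|,\ \sigma^{-1},\ \|x_0\|\bigr\}\le\Gamma.
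\]
\end{assumption}

Neither $d$ nor $\sigma_{\min}(\Psi)$ appears. When $\Psi\succ0$, we have $\|P_{K_0}\|\le J(K_0)/\sigma_{\min}(\Psi)$, so the setting of \citet{yang2019} is included.

From now on, $\Upsilon$ denotes a number of the form $\Gamma^C$ that may change between occurrences. The exponent $C$ is absolute, with one exception: when $\Upsilon$ occurs in a hypothesis, the exponents in the conclusion may depend on the exponent used there. By \eqref{eq:cost}, $\tr\Psi_\sigma\le\tr\Sigma\le\Gamma^2$, and $k$, $\sigma$, $\|B\|$, $\|Q\|$ and $\|R\|$ are at most $\Upsilon$. We call a gain \emph{regular} if it is stable and $\|P_K\|\le\Upsilon$. Both $K_0$ and $K^*$ are regular.

The next lemma lists what we need from the initialization.

\begin{lemma}[Principal components]\label{lem:pca}
Let $\Upsilon^{-1}\le\theta\le1/4$ and $\ul,\delta\in(0,1)$. There are integers $n\le\Upsilon\ul^{-1}\log(e/\delta)$ and $\ell\le\Upsilon\log(e/(\ul\delta))$, depending only on $\Gamma,\theta,\ul,\delta$, and a deterministic matrix $X$ with
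\[
\Sigma\preceq X\preceq\Sigma+\ul I,\qquad F_0XF_0^\top\preceq X,
\]
such that, with probability at least $1-\delta/4$, the following hold for all $\lambda\ge\ul$ and all $Z$:
\begin{itemize}
\item[(a)] $\|Z\Pi_\lambda\|_X\le(1+2\theta)\|Z\|_X$;
\item[(b)] $\|Z(I-\Pi_\lambda)\|_X\le2\sqrt\lambda\,\|Z\|_\fro$;
\item[(c)] $\sqrt\lambda\,\|Z\Pi_\lambda\|_\fro\le2\|Z\|_X$;
\item[(d)] $\sqrt\lambda\,\|Z\Pi_\lambda\|_\fro\le2\|Z\Pi_\lambda\|_\Sigma$, and $\rank\Pi_\lambda\le\deff(\lambda/4)$.
\end{itemize}
\end{lemma}
\begin{proof}
The proof is in \S\ref{app:pca}.
\end{proof}

\begin{theorem}[Policy evaluation]\label{thm:pe}
Suppose that Assumption~\ref{as:main} and (a)--(d) hold, and let $K$ be regular. There is a number $1\le b\le\Upsilon$, depending only on $\Gamma$ and the bound on $\|P_K\|$, with the following property. Run Algorithm~\ref{algo:critic} with $\lambda\in[\ul,1/4]$ and $\delta\in(0,1)$ from a state of norm at most $T$. Then, with probability at least $1-\delta$ given the past,
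\[
\|\hat E-E_K\|_X^2\le b\lambda,
\]
and the final state has norm at most $b\log^2(e/\delta)$.
\end{theorem}
\begin{proof}
The proof is in \S\ref{sec:proof_pe}.
\end{proof}

This is a bound on prediction error only. The Frobenius error of $\hat E$ need not be small. The main theorem shows that the actor converges nonetheless.

\begin{theorem}[Dimension-free global convergence of actor-critic]\label{thm:ac}
Under Assumption~\ref{as:main}, there are parameters $\gamma,\kappa,\lambda_0,b\in[\Upsilon^{-1},\Upsilon]$, depending only on $\Gamma$, with the following property. For $\epsilon,\delta\in(0,1)$, let $N$ be the least integer with $\Gamma(1-\kappa)^N\le\epsilon$, so that $N\le\Upsilon\log(e/\epsilon)$. For suitable $n,\ell$ depending only on $\Gamma,\epsilon,\delta$, with probability at least $1-\delta$, every iterate of Algorithm~\ref{algo:ac} satisfies
\[
\rho(A-BK_i)\le1-\Upsilon^{-1},\qquad J(K_i)-J(K^*)\le\Gamma(1-\kappa)^i,
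\]
and the total number of transitions is at most
\begin{equation}\label{eq:main}
\Upsilon\cdot\frac{1+\deff(\epsilon/\Upsilon)}{\epsilon}\cdot\log(e/\epsilon)\cdot\log^4(e/\delta).
\end{equation}
In particular, $J(K_N)-J(K^*)\le\epsilon$.
\end{theorem}
\begin{proof}[Proof Sketch]
While the gains are bounded, each update is an exact natural gradient step plus a prediction error of order $\sqrt{\lambda_i}$, and this gives the linear rate. To bound the gains, we feed the operators $\cW_{K_i}$ and offsets $M_{K_i}$ into an auxiliary linear recursion that has neither truncation nor noise. Monotonicity in the norm of $X_0$ bounds its solution. Monotonicity in the norm of $X$ keeps $K_i-K_0$ within $O(\sqrt{\lambda_i})$ of that solution. Property (c) turns this distance into a bounded Frobenius norm. The full proof is in \S\ref{sec:proof_ac}.
\end{proof}

For fixed $d$, the bound \eqref{eq:main} is $O(\epsilon^{-1}\log(1/\epsilon)\log^4(1/\delta))$, which improves on the rates of \citet{yang2019} and \citet{ju2025}. By \eqref{eq:deff}, it is $\tilde O(\epsilon^{-2})$ uniformly in $d$. If the $j$-th eigenvalue of $\Sigma$ is $O(j^{-\beta})$ with $\beta>1$, it is $\tilde O(\epsilon^{-1-1/\beta})$. If $\Psi$ has bounded rank, it is $\tilde O(1/\epsilon)$ uniformly in $d$. To see the last claim, cut the series for $\Sigma$ after $\Upsilon\log(e/\lambda)$ terms. The remainder has norm below $\lambda$, so $\deff(\lambda)\le\Upsilon(k+\rank\Psi)\log(e/\lambda)$ for $\lambda\le1$.

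The dependence on the spectrum cannot be improved, even by a model-based method with unrestricted inputs.

\begin{theorem}[Lower bound]\label{thm:lb}
Let $s_1\ge\dots\ge s_{d-1}\ge0$ have sum at most one. There is a family of instances, differing only in $A$, that satisfy Assumption~\ref{as:main} with $\Gamma=5$ and in which the eigenvalues of $\Sigma$ are $s_1,\dots,s_{d-1}$ and one number in $[2,3]$. For this family and $\epsilon\le1/16$, the following holds. Suppose that an algorithm chooses its inputs in any adaptive way and, on each instance, with probability at least $7/8$ returns within $T$ transitions a stable $K$ with $\Gap(K)\le\epsilon$. Then
\[
T\ge\frac{\deff(16\epsilon)-1}{64\epsilon}.
\]
\end{theorem}
\begin{proof}
The proof is in \S\ref{sec:proof_lb}.
\end{proof}

Taking $s_j=16\epsilon$ for $j\le\min\{d-1,1/(16\epsilon)\}$ and $s_j=0$ otherwise gives $\Omega(\min\{d/\epsilon,\epsilon^{-2}\})$ for $d\ge2$. The match with \eqref{eq:main} concerns $\epsilon$ and the spectrum, at fixed $\Gamma$ and $\delta$, and leaves a factor $\log(1/\epsilon)$. We have not optimized the powers of $\Gamma$ and $\log(1/\delta)$.

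\section{Proofs of the Main Results}

We prove Theorems~\ref{thm:pe}, \ref{thm:ac} and \ref{thm:lb} in turn. The first two proofs use the following lemma, proved in \S\ref{app:regular}. Its last assertion is a version of the change-of-covariance bound of \citet{perdomo2021}.

\begin{lemma}\label{lem:regular}
If $K$ is regular, then $\|K\|$, $\|H_K\|$, $\|E_K\|_\fro$ and $\tr\Sigma_K$ are at most $\Upsilon$, and
\[
\|F_K^t\|\le\Upsilon e^{-t/\Upsilon},\qquad \Upsilon^{-1}\Sigma\preceq\Sigma_K\preceq\Upsilon\Sigma.
\]
\end{lemma}

In particular, $I\preceq X_0\preceq\Upsilon I$. We also use Gaussian hypercontractivity \citep[Theorem 5.10]{janson1997}, which extends from scalars to vectors by Minkowski's inequality. If the entries of $\zeta$ are polynomials of degree at most four in jointly Gaussian variables, then $\|\zeta\|_{L^q}\le(q-1)^2\|\zeta\|_{L^2}$ for $q\ge2$. By Markov's inequality, for an absolute constant $C$,
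\begin{equation}\label{eq:tail}
\mathbb P\bigl(\|\zeta\|>C\log^2(e/\delta)\,\|\zeta\|_{L^2}\bigr)\le\delta/4.
\end{equation}

\subsection{Proof of Theorem \ref{thm:pe}}\label{sec:proof_pe}

\begin{proof}
We control the bias and the design, then the noise in the returns, and then combine the two. No $\Upsilon$ in this proof depends on $b$, and we take $b$ to be a sufficiently large power of $\Gamma$. Write $F=F_K$, $\Pi=\Pi_\lambda$ and $J=J(K)$.

\vspace{5pt}
\noindent\textbf{Step 1.} Let $\bar E=-\sum_{s<L}G_s^\top C_KF^s$. By \eqref{eq:affine} and Lemma~\ref{lem:regular}, we have $\|\bar E\|_\fro\le\Upsilon$ and $\|\bar E-E_K\|_\fro\le\Upsilon e^{-L/\Upsilon}\le\sqrt\lambda$. Together with (b), this gives
\begin{equation}\label{eq:bias}
\|\bar E\Pi-E_K\|_X\le\Upsilon\sqrt\lambda.
\end{equation}
Let $\tilde x_t$ be the stationary process driven by the same noise from an independent $\tilde x_0\sim N(0,\Sigma_K)$. Then $x_t-\tilde x_t=F^t(x_0-\tilde x_0)$. Since $\|x_0\|\le T$ and $T\ge b$, for $t\ge T$ we have
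\begin{equation}\label{eq:couple}
\|x_t-\tilde x_t\|_{L^8}\le\Upsilon Te^{-T/\Upsilon}\le T^{-2},\qquad\|x_t\|_{L^8}\le\Upsilon.
\end{equation}
By \eqref{eq:tail}, the claim about the final state holds with probability at least $1-\delta/4$. If $m=0$, then $\hat E=\bar E\Pi=0$ and \eqref{eq:bias} finishes the proof. Assume $m\ge1$.

By (d) and Lemma~\ref{lem:regular}, $v^\top\Sigma_Kv\ge\lambda\|v\|^2/\Upsilon$ on the range of $\Pi$. Hence this range has a basis $V\in\RR^{d\times m}$ with $V^\top\Sigma_KV=I_m$ and $\|V\|^2\le\Upsilon/\lambda$. Define
\[
y_t=V^\top x_t,\qquad e_t=\bar E(I-\Pi)x_t,\qquad\hat C=\frac1T\sum_{t\in\cI}y_ty_t^\top.
\]
Each coordinate of $y_t$ has the form $v^\top x_t$ with $v^\top\Sigma_Kv\le\Upsilon$ and $\|v\|^2\le\Upsilon/\lambda$. By (b) and $\Sigma_K\preceq\Upsilon X$, so does each coordinate of $e_t/\sqrt\lambda$. For two such vectors $v,v'$, the stationary covariance at lag $s$ satisfies
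\[
|v^\top F^s\Sigma_Kv'|\le\Upsilon\min\{1,\lambda^{-1}e^{-s/\Upsilon}\}.
\]
The squares of these bounds sum to at most $\Upsilon\log(1/\lambda)\le\Upsilon L$. Apply Isserlis' formula to $\tilde x_t$, and then use \eqref{eq:couple} and $\lambda^{-1}\le T$ to pass to $x_t$. We obtain
\[
\Bigl\|\frac1T\sum_{t\in\cI}(v^\top x_t)(v'^\top x_t)-v^\top\Sigma_Kv'\Bigr\|_{L^2}\le\Upsilon\sqrt{L/T}.
\]
By (d) and \eqref{eq:deff}, $m\lambda\le4\Gamma^2$. Thus \eqref{eq:tail} and the choice of $T$ show that, with probability at least $1-\delta/2$,
\begin{equation}\label{eq:design}
\|\hat C-I\|_\fro\le\Upsilon\sqrt{m\lambda/b}\le\frac12,\qquad\frac1T\sum_{t\in\cI}\|e_t\|^2\le\Upsilon\lambda.
\end{equation}

\vspace{5pt}
\noindent\textbf{Step 2.} We bound the $k\times m$ matrix
\[
\cN=-\frac1{2\sigma T}\sum_{t\in\cI}\bigl(\hat g_t\eta_t+2\sigma\bar Ex_t\bigr)y_t^\top.
\]
Let $\cF_t$ be generated by $(x_j,\eta_j)_{j\le t}$. The cost $c_{t+s}$ is the squared norm of $C_KF^sx_t+\sigma G_s\eta_t$ plus a centered vector independent of $\cF_t$. In the stationary process its mean is $J$. Therefore
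\begin{equation}\label{eq:cond}
\EE[c_{t+s}\mid\cF_t]-J=\|C_KF^sx_t+\sigma G_s\eta_t\|^2-\|C_KF^s\|_{\Sigma_K}^2-\sigma^2\|G_s\|_\fro^2.
\end{equation}
For $t\ge T$, this has $L^4$ norm at most $\Upsilon e^{-s/\Upsilon}$. For $t\in\cI$ and $T<j\le\tau$, define
\[
g_t=\sum_{s<L}(c_{t+s}-J),\qquad q_t=\EE[g_t\mid\cF_t],\qquad\xi_{j,\tau}=\EE[c_\tau\mid\cF_j]-\EE[c_\tau\mid\cF_{j-1}].
\]
From \eqref{eq:cond} we read off
\begin{equation}\label{eq:incr}
\|q_t\|_{L^4}\le\Upsilon,\qquad\|\xi_{j,\tau}\|_{L^4}\le\Upsilon e^{-(\tau-j)/\Upsilon},\qquad\EE[q_t\eta_t\mid\cF_{t-1},x_t]=-2\sigma\bar Ex_t.
\end{equation}
Fix a position in a $k\times m$ matrix. Let $\psi_t$ and $\chi_t$ be the entries of $\eta_ty_t^\top$ and $2\sigma\bar Ex_ty_t^\top$ in that position. Since $g_t=q_t+\sum_{t<j\le\tau<t+L}\xi_{j,\tau}$, the corresponding entry of $-2\sigma T\cN$ equals
\[
\sum_{t\in\cI}(q_t\psi_t+\chi_t)
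+\sum_{j>T}\ \sum_{\tau\ge j}\xi_{j,\tau}\sum_{t\in\cI:\ \tau-L<t<j}\psi_t
+L(J-\hat J)\sum_{t\in\cI}\psi_t.
\]

By \eqref{eq:incr}, the first term is a sum of martingale differences, and its $L^2$ norm is at most $\Upsilon\sqrt T$.

For the second term, note that the $\psi_t$ are martingale differences of degree two with $L^2$ norm at most $\Upsilon$. The innermost sum has fewer than $L$ terms, so by hypercontractivity its $L^4$ norm is at most $\Upsilon\sqrt L$. It is also $\cF_{j-1}$-measurable. Hence the summands indexed by $j$ are martingale differences with $L^2$ norm at most $\Upsilon\sqrt L$. At most $T+L\le2T$ of them are nonzero, so the second term has $L^2$ norm at most $\Upsilon\sqrt{LT}$.

For the third term, write
\[
T(\hat J-J)=\sum_{\tau\in\cI}\bigl(\EE[c_\tau\mid\cF_T]-J\bigr)+\sum_{j>T}\ \sum_{\tau\in\cI:\ \tau\ge j}\xi_{j,\tau}.
\]
The same reasoning gives $\|\hat J-J\|_{L^4}\le\Upsilon/\sqrt T$ and $\|\sum_t\psi_t\|_{L^4}\le\Upsilon\sqrt T$. The third term thus has $L^2$ norm at most $\Upsilon L\le\Upsilon\sqrt{LT}$.

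Summing over the $km$ positions gives $\|\cN\|_{L^2}\le\Upsilon\sqrt{mL/T}$. The entries of $\cN$ have degree at most four in the noise. By \eqref{eq:tail}, $\|\cN\|_\fro\le\Upsilon\sqrt\lambda$ with probability at least $1-\delta/4$.

\vspace{5pt}
\noindent\textbf{Step 3.} All the events above hold together with probability at least $1-\delta$. On them, the normal equations give
\[
\hat E-\bar E\Pi=\Bigl(\cN+\frac1T\sum_{t\in\cI}e_ty_t^\top\Bigr)\hat C^{-1}V^\top.
\]
The matrix with columns $T^{-1/2}\hat C^{-1/2}y_t$ has orthonormal rows. Hence, by \eqref{eq:design},
\[
\|\hat E-\bar E\Pi\|_{\Sigma_K}\le2\|\cN\|_\fro+\Bigl(\frac2T\sum_{t\in\cI}\|e_t\|^2\Bigr)^{1/2}\le\Upsilon\sqrt\lambda.
\]
If $Z=Z\Pi$, then (d) gives $\|Z\|_X^2\le\|Z\|_\Sigma^2+\lambda\|Z\|_\fro^2\le5\|Z\|_\Sigma^2\le\Upsilon\|Z\|_{\Sigma_K}^2$. Apply this to $Z=\hat E-\bar E\Pi$ and add \eqref{eq:bias}. The result is $\|\hat E-E_K\|_X^2\le\Upsilon\lambda\le b\lambda$.
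\end{proof}

\subsection{Proof of Theorem \ref{thm:ac}}\label{sec:proof_ac}

The proof has four steps. Step 1 shows that a natural gradient step from a regular gain tolerates a small prediction error. Step 2 bounds the objects in Proposition~\ref{prop:pg} without assuming regularity. Step 3 combines the two in an induction, and Step 4 counts the transitions.

\vspace{5pt}
\noindent\textbf{Step 1.} We use the cost difference formula of \citet{fazel2018}. For stable $K$ and any $K'=K+\Delta$, expanding the left-hand side gives
\begin{equation}\label{eq:bellman}
Q+K'^\top RK'+F_{K'}^\top P_KF_{K'}-P_K=\Delta^\top E_K+E_K^\top\Delta+\Delta^\top H_K\Delta.
\end{equation}
If $K'$ is also stable, taking the trace against $\Sigma_{K'}$ gives
\begin{equation}\label{eq:diff}
J(K')-J(K)=2\langle\Delta,E_K\rangle_{\Sigma_{K'}}+\langle\Delta,H_K\Delta\rangle_{\Sigma_{K'}}.
\end{equation}

\begin{lemma}[Inexact natural gradient step]\label{lem:step}
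Let $K$ be regular, let $\Upsilon^{-1}\le\gamma\le\|H_K\|^{-1}$, and let $\|\Xi\|_\fro\le\Upsilon$. There is $\kappa\ge\Upsilon^{-1}$, depending only on these bounds and $\Gamma$, such that if $\|\Xi\|_\Sigma\le\kappa$, then $K^+=K-\gamma E_K+\Xi$ is stable and
\[
\Gap(K^+)\le(1-2\kappa)\Gap(K)+\Upsilon\|\Xi\|_\Sigma^2.
\]
\end{lemma}
\begin{proof}
Let $K'=K-\gamma E_K$. The right-hand side of \eqref{eq:bellman} is then at most $-\gamma E_K^\top E_K$. Since $Q\succ0$, Lyapunov's theorem shows that $K'$ is stable with $P_{K'}\preceq P_K$, so $K'$ is regular. By \eqref{eq:diff} and Lemma~\ref{lem:regular},
\begin{equation}\label{eq:descent}
J(K')\le J(K)-\gamma\|E_K\|_{\Sigma_{K'}}^2\le J(K)-\Upsilon^{-1}\|E_K\|_\Sigma^2.
\end{equation}
Next apply \eqref{eq:diff} to the pair $K,K^*$ and complete the square, using $H_K\succeq\Gamma^{-1}I$. This gives $\Gap(K)\le\Gamma\|E_K\|_{\Sigma_{K^*}}^2\le\Upsilon\|E_K\|_\Sigma^2$. Hence $\Gap(K')\le(1-3\kappa)\Gap(K)$ for small enough $\kappa=\Upsilon^{-1}$. Applying \eqref{eq:descent} to $K'$ in place of $K$ also gives $\|E_{K'}\|_\Sigma^2\le\Upsilon\Gap(K')$.

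Write $F=F_{K'}$ and $F_+=F-B\Xi$. Since $\sigma^2F^tBB^\top(F^t)^\top\preceq\Sigma_{K'}$, we have $\|\Xi F^tB\|\le\Upsilon\min\{\|\Xi\|_\Sigma,e^{-t/\Upsilon}\}$. Bound the minimum by the geometric mean. After decreasing $\kappa$, we get $\sum_t\|\Xi F^tB\|\le\Upsilon\sqrt\kappa\le1/2$. Now consider the identity
\[
F_+^t=F^t-\sum_{s<t}F^{t-1-s}B\,\Xi F_+^s.
\]
Multiplying by $\Xi$ gives $\sum_{t\le\tau}\|\Xi F_+^t\|\le\Upsilon+\frac12\sum_{t\le\tau}\|\Xi F_+^t\|$ for every $\tau$. Thus $\sum_t\|\Xi F_+^t\|\le\Upsilon$, and the identity then gives $\sum_t\|F_+^t\|\le\Upsilon$. So $K^+$ is regular. Finally, \eqref{eq:diff} and Lemma~\ref{lem:regular} yield
\[
J(K^+)-J(K')\le\Upsilon\|\Xi\|_\Sigma\Gap(K')^{1/2}+\Upsilon\|\Xi\|_\Sigma^2\le\kappa\Gap(K')+\Upsilon\|\Xi\|_\Sigma^2.\qedhere
\]
\end{proof}

\vspace{5pt}
\noindent\textbf{Step 2.} Lemma~\ref{lem:step} cannot simply be iterated, because the bound it gives on $\|P_{K^+}\|$ is worse than the bound it assumes on $\|P_K\|$. The next lemma starts from the cost instead. All its exponents are absolute.

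\begin{lemma}\label{lem:apriori}
Let $K$ be stable with $J(K)\le2\Gamma$, and let $K-K_0=U+Z$ be any decomposition. Then
\[
\|M_K\|_\fro\le\Upsilon,\qquad\|P_K\|\le\Upsilon(1+\|K-K_0\|)^2,\qquad
\sum_{t\ge0}\|G_t\|\le\Upsilon\bigl(1+\|U\|_\fro+\|Z\|_\Sigma^{1/2}\|Z\|_\fro^{1/2}\bigr).
\]
\end{lemma}
\begin{proof}
Let $D=K-K_0$. Since $F_K^t=F_0^t-\sum_{s<t}F_K^{t-1-s}BDF_0^s$ and $C_K=C_{K_0}-G_0D$, we have, for any $K$,
\begin{equation}\label{eq:duhamel}
C_KF_K^t=C_{K_0}F_0^t-\sum_{s=0}^tG_{t-s}DF_0^s.
\end{equation}
By \eqref{eq:cost}, $\sum_t\|G_t\|_\fro^2=\tr H_K\le\Upsilon$. Stacking the summands of $M_K$ gives $\|M_K\|_\fro^2\le\tr(H_K)\|P_{K_0}\|$, which is the first bound. For a unit vector $x$, taking $\ell_2$ norms over $t$ in \eqref{eq:duhamel} gives
\[
(x^\top P_Kx)^{1/2}\le\|P_{K_0}\|^{1/2}+\|H_K\|^{1/2}\sum_{s\ge0}\|DF_0^sx\|,
\]
which is the second.

For the third, we use formal power series. Let $G(z)=\sum_tG_tz^t$, and let $G^0(z)$ be the same series for $K_0$. Let $a(z)=\sum_{j\ge1}a_jz^j$ with $a_j=DF_0^{j-1}B$. Multiplying \eqref{eq:duhamel} by $B$ shows that $G(I+a)=G^0$. The block row $\Lambda=(K_0Q^{-1/2}\ \ R^{-1/2})$ satisfies $\Lambda C_{K_0}=0$ and $\Lambda G_0=I$, so $\Lambda G^0=I$. Hence $S=\Lambda G$ satisfies
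\[
S=(I+a)^{-1},\qquad G=G^0S,\qquad S'=-Sa'S.
\]
Let $h_t=\|S_t\|$ and $\nu=\sum_jj\|a_j\|$. Then $\|h\|_2\le\Upsilon$. Also $1\le\|h\|_1<\infty$, because $S_0=I$ and $K$ is stable. Young's convolution inequality, applied to $S'=-Sa'S$, gives $(\sum_tt^2h_t^2)^{1/2}\le\nu\|h\|_1\|h\|_2$. The inequality of \citet{carlson1934} states that $\|h\|_1^2\le\pi\|h\|_2(\sum_t(t+1)^2h_t^2)^{1/2}$. Therefore $\|h\|_1^2\le\pi\|h\|_2^2(1+\nu\|h\|_1)$. Dividing by $\|h\|_1$ gives $\|h\|_1\le\Upsilon(1+\nu)$. Since $G=G^0S$ and $K_0$ is regular, $\sum_t\|G_t\|\le\Upsilon(1+\nu)$.

It remains to bound $\nu$. We have
\[
\|UF_0^tB\|\le\Upsilon e^{-t/\Upsilon}\|U\|_\fro,\qquad
\|ZF_0^tB\|\le\min\bigl\{\sigma^{-1}\|Z\|_\Sigma,\ \Upsilon e^{-t/\Upsilon}\|Z\|_\fro\bigr\}.
\]
Bounding the minimum by the geometric mean and summing completes the proof.
\end{proof}

\vspace{5pt}
\noindent\textbf{Step 3.} We fix the constants in the following order. Each depends only on $\Gamma$ and on those before it, and each lies in $[\Upsilon^{-1},\Upsilon]$.
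\begin{enumerate}
\item By Lemma~\ref{lem:apriori}, choose $r_0\ge1$ with $4\Gamma\|M_K\|_{X_0}\le r_0$ for all stable $K$ with $J(K)\le2\Gamma$.
\item By the same lemma, choose $\omega\ge1$ with $(\sum_t\|G_t\|)^2\le\omega$ whenever, in addition, $K-K_0=U+Z$ with $\|U\|_\fro\le r_0$ and $\|Z\|_\Sigma\|Z\|_\fro\le1$. Set
\[
\gamma=\frac1{2\Gamma\omega^2},\qquad\alpha=\frac\gamma{4\Gamma},\qquad\theta=\frac\alpha4,\qquad r_1=\frac{8(1+r_0)}\alpha,\qquad r=r_0+2r_1.
\]
\item Let $\mathcal K$ be the set of stable gains with $J(K)\le2\Gamma$ and $\|K-K_0\|_\fro\le r$. By Lemma~\ref{lem:apriori}, these gains are regular with a common bound. Choose $r_2$ with $2\|E_K\|_\fro+2\le r_2$ on $\mathcal K$. Take $b$ from Theorem~\ref{thm:pe} for $\mathcal K$. Take $\kappa$ from Lemma~\ref{lem:step} for $\mathcal K$ and $\|\Xi\|_\fro\le r_2$, and decrease it so that $\kappa\le\alpha/4$.
\item Choose $\lambda_0\le1/4$ so small that $2rr_1\sqrt{\lambda_0}\le1$, $r_2\sqrt{\lambda_0}\le\kappa$, and $\Upsilon r_2^2\lambda_0\le\kappa\Gamma$ for the $\Upsilon$ in the conclusion of Lemma~\ref{lem:step}.
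\end{enumerate}
Take $n$ and $\ell$ from Lemma~\ref{lem:pca} with $\ul=\lambda_{N-1}/b$. By minimality of $N$, $\ul\ge\epsilon/\Upsilon$. Let $T_i$ be the value of $T$ in round $i$. Whatever $n$ and $\ell$ are, $\|x_{n\ell}\|_{L^2}\le\Upsilon$. Since $T_0\ge\lambda_0^{-1}\log^4(e/\delta)$, by \eqref{eq:tail} we may also choose $\lambda_0$ so that $\|x_{n\ell}\|\le T_0$ with probability at least $1-\delta/4$. We work on this event and on the event of Lemma~\ref{lem:pca}.

Write $D_i=K_i-K_0$, $E_i=E_{K_i}$ and $\cW_i=\cW_{K_i}$. Define the auxiliary sequence
\[
U_0=0,\qquad U_{i+1}=(\mathrm{Id}-\gamma\cW_i)U_i+\gamma M_{K_i}.
\]
We prove by induction that round $i$ starts from a state of norm at most $T_i$, that $K_i$ is stable, and that
\begin{equation}\label{eq:induction}
\Gap(K_i)\le\Gamma(1-\kappa)^i,\qquad\|U_i\|_{X_0}\le r_0,\qquad\|D_i-U_i\|_X\le r_1\sqrt{\lambda_i}.
\end{equation}
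This holds for $i=0$. Assume it for some $i<N$, and write $\Pi=\Pi_{\lambda_i}$.

\emph{The gain is bounded.} The ranges of the projectors increase with $i$, so $D_i=D_i\Pi$. By (c),
\begin{equation}\label{eq:bounded}
\|D_i\|_\fro\le\|U_i\|_\fro+\|(D_i-U_i)\Pi\|_\fro\le r_0+2r_1=r.
\end{equation}
Also $J(K_i)\le J(K^*)+\Gamma\le2\Gamma$. Hence $K_i\in\mathcal K$. By Theorem~\ref{thm:pe}, except with conditional probability $\delta_i$,
\begin{equation}\label{eq:critic}
\|\hat E_i-E_i\|_X\le\sqrt{\lambda_i},
\end{equation}
and the round ends at a state of norm at most $b\log^2(e/\delta_i)$. If there is a next round, this is at most $4b\log^2(e/\delta_{i+1})\le T_{i+1}$.

\emph{The linear part contracts in both norms.} By \eqref{eq:induction} and \eqref{eq:bounded}, $Z=D_i-U_i$ satisfies $\|Z\|_\Sigma\|Z\|_\fro\le2rr_1\sqrt{\lambda_0}\le1$. So the bound $\omega$, which was fixed before $r$, applies to $K_i$. In particular, $\gamma\|H_{K_i}\|\le\gamma\omega\le1$. For $\Omega\in\{X_0,X\}$ and any $Y$, \eqref{eq:monotone} and $H_{K_i}\succeq\Gamma^{-1}I$ give
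\[
\|(\mathrm{Id}-\gamma\cW_i)Y\|_\Omega^2\le(1-\gamma/\Gamma+\gamma^2\omega^2)\|Y\|_\Omega^2=(1-2\alpha)\|Y\|_\Omega^2\le(1-\alpha)^2\|Y\|_\Omega^2.
\]
With $\Omega=X_0$, we obtain $\|U_{i+1}\|_{X_0}\le(1-\alpha)r_0+\gamma r_0/(4\Gamma)=r_0$.

By \eqref{eq:affine}, $D_i-\gamma E_i=U_{i+1}+(\mathrm{Id}-\gamma\cW_i)(D_i-U_i)$. Since $D_{i+1}=(D_i-\gamma\hat E_i)\Pi$,
\[
D_{i+1}-U_{i+1}=\bigl[(\mathrm{Id}-\gamma\cW_i)(D_i-U_i)-\gamma(\hat E_i-E_i)\bigr]\Pi-U_{i+1}(I-\Pi).
\]
Use the contraction with $\Omega=X$, together with (a), (b) and \eqref{eq:critic}:
\begin{align*}
\|D_{i+1}-U_{i+1}\|_X&\le\bigl\{(1+\alpha/2)[(1-\alpha)r_1+1]+2r_0\bigr\}\sqrt{\lambda_i}\\
&\le\bigl\{(1-\alpha/2)r_1+2+2r_0\bigr\}\sqrt{\lambda_i}=(1-\alpha/4)r_1\sqrt{\lambda_i}\le r_1\sqrt{\lambda_{i+1}}.
\end{align*}

\emph{The cost contracts.} We have $K_{i+1}=K_i-\gamma E_i+\Xi$, where
\[
\Xi=\gamma E_i(I-\Pi)-\gamma(\hat E_i-E_i)\Pi.
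\]
By (a)--(c) and \eqref{eq:critic}, $\|\Xi\|_\fro\le r_2$ and $\|\Xi\|_\Sigma\le\|\Xi\|_X\le r_2\sqrt{\lambda_i}\le\kappa$. Lemma~\ref{lem:step} shows that $K_{i+1}$ is stable and that
\[
\Gap(K_{i+1})\le(1-2\kappa)\Gamma(1-\kappa)^i+\kappa\Gamma(1-\kappa)^i=\Gamma(1-\kappa)^{i+1}.
\]
This closes the induction. The total probability of failure is at most $\delta/2+\sum_i\delta_i\le\delta$. The bound \eqref{eq:bounded} also holds for $i=N$. So every iterate lies in $\mathcal K$, and Lemma~\ref{lem:regular} bounds its spectral radius.

\vspace{5pt}
\noindent\textbf{Step 4.} The initialization uses $n\ell\le\Upsilon\epsilon^{-1}\log(e/\epsilon)\log^2(e/\delta)$ transitions. Round $i$ uses at most $3T_i$. With $j=N-1-i$, its critic has level $\ul(1-\kappa)^{-j}$, so (d) gives
\[
T_i\le\Upsilon\cdot\frac{1+\deff(\ul/4)}\epsilon\cdot\log(e/\epsilon)\cdot(1-\kappa)^j\bigl[\log(e/\delta)+j+2\bigr]^4.
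\]
Since $\kappa\ge\Upsilon^{-1}$, summing over $j\ge0$ gives \eqref{eq:main}. \qed

\subsection{Proof of Theorem \ref{thm:lb}}\label{sec:proof_lb}

\begin{proof}
We embed a regression problem whose covariates the inputs cannot influence, and apply Assouad's method \citep{tsybakov2009}. Let $k=1$, $Q=I$, $R=\sigma=1$, $K_0=0$ and $x_0=0$. For $\vartheta\in\RR^{d-1}$ with $\|\vartheta\|\le1$, let
\[
A=\begin{pmatrix}0&\vartheta^\top\\0&0\end{pmatrix},\qquad B=\begin{pmatrix}1\\0\end{pmatrix},\qquad\Psi=\diag(1,s_1,\dots,s_{d-1}).
\]
Since $A^2=0$, we have $P_{K_0}=I+A^\top A$ and $\Sigma=\diag(2+\sum_js_j\vartheta_j^2,s_1,\dots,s_{d-1})$. Thus $J(K_0)\le5$, and Assumption~\ref{as:main} holds with $\Gamma=5$. The Riccati equation is solved by $P_{K^*}=I+A^\top A/2$, with $K^*=(0,\vartheta^\top/2)$, $H_{K^*}=2$ and $E_{K^*}=0$. For a stable $K=(K^{(0)},\dots,K^{(d-1)})$, \eqref{eq:diff} and $\Sigma_K\succeq\Psi$ give
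\[
\Gap(K)=2\|K-K^*\|_{\Sigma_K}^2\ge2\sum_{j\ge1}s_j\bigl(K^{(j)}-\vartheta_j/2\bigr)^2.
\]

Let $m=\deff(16\epsilon)-1$, which is the number of $j$ with $s_j\ge16\epsilon$. We may assume $m\ge1$. Put $\vartheta_j=\pm(16\epsilon/(ms_j))^{1/2}$ for $j\le m$, with independent uniform signs, and $\vartheta_j=0$ otherwise. Then $\|\vartheta\|\le1$. Stop the algorithm at time $T$, with output zero if it has not finished, and estimate the sign of $\vartheta_j$ by that of $K^{(j)}$. Each wrong sign contributes at least $8\epsilon/m$ to the gap. On success, at most $m/8$ signs are therefore wrong, and the expected fraction of wrong signs is at most $1/8+1/8=1/4$.

Now compare two parameters that differ only in sign $j$. Let $y_t$ denote the last $d-1$ coordinates of $x_t$. Their law depends neither on $\vartheta$ nor on the inputs, and $\EE y_{t,j}^2\le s_j$. Given the past and $u_t$, the first coordinate of $x_{t+1}$ is $N(\vartheta^\top y_t+u_t,1)$. The costs carry no further information. By the chain rule, the Kullback--Leibler divergence between the two laws of the trajectory is at most $2Ts_j\vartheta_j^2=32T\epsilon/m$. By Pinsker's inequality, each sign is wrong with probability at least $\frac12(1-\sqrt{16T\epsilon/m})$. This is at most $1/4$ only if $T\ge m/(64\epsilon)$.
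\end{proof}

If $s_j=0$ in this family, the data do not depend on $\vartheta_j$. So neither $A$ nor $K^*$ can in general be estimated in operator norm under Assumption~\ref{as:main}, and guarantees in prediction error are unavoidable.

\section{Conclusion}

We have shown that natural actor-critic, restricted to a growing set of principal components, solves LQR with ergodic cost at a linear rate for every noise covariance. Its sample complexity depends on the spectrum of the state covariance and not on the state dimension, and this dependence is optimal up to one logarithm. That logarithm comes from the length of the returns and from the spacing of the initial samples. We do not know whether it can be removed. The analysis of the actor uses the critic's estimate only through \eqref{eq:critic}, so a natural next step is to prove the same bound for a one-step temporal-difference critic.

\appendix

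\section{Proofs of the Auxiliary Results}

\subsection{Proof of Proposition \ref{prop:pg}}\label{app:pg}

\begin{proof}
We have $C_K^\top C_K=Q+K^\top RK$, $G_0^\top G_0=R$ and $G_0^\top C_K=-RK$. The series for $P_K$ then gives $\sum_tG_t^\top G_t=H_K$ and $\sum_tG_t^\top C_KF_K^t=-RK+B^\top P_KF_K=-E_K$. Substituting the algebraic identity \eqref{eq:duhamel} proves \eqref{eq:affine}. All series converge absolutely because $K$ and $K_0$ are stable.

For \eqref{eq:monotone}, let $Y_t=\sum_{s=0}^tG_{t-s}ZF_0^s$ and $Y_{-1}=0$. Then $\cW_K(Z)=\sum_tG_t^\top Y_t$ and $Y_t-G_tZ=Y_{t-1}F_0$. The hypothesis on $\Omega$ says that right multiplication by $F_0$ does not increase $\|\cdot\|_\Omega$. Hence
\[
0\le\sum_{t\ge0}\|Y_t\|_\Omega^2-\sum_{t\ge0}\|Y_t-G_tZ\|_\Omega^2=2\langle Z,\cW_K(Z)\rangle_\Omega-\langle Z,H_KZ\rangle_\Omega.
\]
The upper bound follows from $\|G_t^\top G_{t-s}ZF_0^s\|_\Omega\le\|G_t\|\|G_{t-s}\|\|Z\|_\Omega$.
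\end{proof}

\subsection{Proof of Lemma \ref{lem:regular}}\label{app:regular}

\begin{proof}
We have $P_K\succeq Q+K^\top RK$ and $F_K^\top P_KF_K\preceq P_K-Q\preceq(1-\Upsilon^{-1})P_K$. These give the bounds on $\|K\|$ and $\|F_K^t\|$. The bounds on $\|H_K\|$, on $\|E_K\|_\fro\le\sqrt k\|E_K\|$, and on $\tr\Sigma_K\le\tr(\Psi_\sigma)\sum_t\|F_K^t\|^2$ follow.

Let $K,K'$ be regular, and write $F=F_K$ and $\bar F=F_{K'}$. Then
\[
\bar F^t=F^t+\sum_{s<t}F^sB(K-K')\bar F^{t-1-s}.
\]
Multiply on the left by $v^\top$ and on the right by $\Psi_\sigma^{1/2}$, and take $\ell_2$ norms over $t$. By Young's inequality,
\[
(v^\top\Sigma_{K'}v)^{1/2}\le(v^\top\Sigma_Kv)^{1/2}+\Bigl(\sum_{s\ge0}\|v^\top F^sB\|^2\Bigr)^{1/2}\sum_{t\ge0}\|(K-K')\bar F^t\Psi_\sigma^{1/2}\|.
\]
The first sum is at most $\sigma^{-2}v^\top\Sigma_Kv$, because $\Psi_\sigma\succeq\sigma^2BB^\top$. The second is at most $\Upsilon$. Thus $\Sigma_{K'}\preceq\Upsilon\Sigma_K$. Taking either gain to be $K_0$ finishes the proof.
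\end{proof}

\subsection{Proof of Lemma \ref{lem:pca}}\label{app:pca}

\begin{proof}
We use the following consequence of the main result of \citet{koltchinskii2017}. Let $\hat S$ be the sample covariance of $n$ independent $N(0,S)$ vectors, where $\|S\|\le1$. For $t\ge1$ and $n\ge\tr S+t$, with probability at least $1-e^{-t}$ we have $\|\hat S-S\|\le C\sqrt{(\tr S+t)/n}$, where $C$ is absolute.

Set $\lambda_*=\theta\ul/(2\|X_0\|)\ge\ul/\Upsilon$ and $X=\Sigma+\lambda_*X_0$. Then $F_0XF_0^\top\preceq X$, $X\succeq\lambda_*I$, and $\Sigma\preceq X\preceq\Sigma+(\theta\ul/2)I$.

Let $z_1,\dots,z_n$ be independent $N(0,\Sigma)$ vectors, independent of the trajectory. The vectors
\[
\tilde x_j=x_{j\ell}-F_0^\ell x_{(j-1)\ell}+F_0^\ell z_j
\]
depend on disjoint sets of noise variables, and each has law $N(0,\Sigma)$. Let $\tilde\Sigma$ be their sample covariance. The covariance of $X^{-1/2}\tilde x_j$ has norm at most one and trace at most $\Gamma^2/\lambda_*$. So for a suitable $n\le\Upsilon\ul^{-1}\log(e/\delta)$, with probability at least $1-\delta/8$ we have $-\theta X/2\preceq\tilde\Sigma-\Sigma\preceq\theta X/2$.

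By Lemma~\ref{lem:regular}, $\EE\|\hat\Sigma-\tilde\Sigma\|\le\Upsilon e^{-\ell/\Upsilon}$. For a suitable $\ell\le\Upsilon\log(e/(\ul\delta))$, Markov's inequality gives $\|\hat\Sigma-\tilde\Sigma\|\le\theta\lambda_*/2$ with probability at least $1-\delta/8$. On both events, $-\theta X\preceq\hat\Sigma-\Sigma\preceq\theta X$, and hence
\[
\hat\Sigma\preceq(1+\theta)X,\qquad X\preceq(1+2\theta)\hat\Sigma+\theta\ul I.
\]

Let $\lambda\ge\ul$ and $\Pi=\Pi_\lambda$. By definition, $\lambda\Pi\preceq\Pi\hat\Sigma\Pi\preceq\hat\Sigma$ and $(I-\Pi)\hat\Sigma(I-\Pi)\preceq\lambda I$. Therefore
\[
\Pi X\Pi\preceq(1+3\theta)\hat\Sigma\preceq(1+2\theta)^2X,\qquad(I-\Pi)X(I-\Pi)\preceq2\lambda I,\qquad\lambda\Pi\preceq2X.
\]
These imply (a), (b) and (c). For $v$ in the range of $\Pi$, the last inequality gives $\lambda\|v\|^2\le2v^\top\Sigma v+\theta\lambda\|v\|^2$, so $v^\top\Sigma v\ge\lambda\|v\|^2/4$. This is the first part of (d). The rank bound follows from the Courant--Fischer theorem.
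\end{proof}

\end{document}
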